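# The Population Size Needed for Order p Convergence of Surrogate Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to universal constant factors, how many exact fitness evaluations per generation are needed to converge with order $p$ to a nondegenerate minimum of a smooth function of $d$ variables. The result holds for every $d\ge1$ and every real $p>1$. For fixed $p$ the answer is $\Theta(d^{\lceil p\rceil})$. The lower bound applies to all randomized algorithms with unlimited memory, and holds for almost every function drawn from one distribution of strongly convex analytic functions. The upper bound is attained by a globally convergent memetic algorithm. When the samples are translated and dilated copies of one fixed pattern, as in the order 3/2 algorithm of Auger, Schoenauer and Teytaud, we also find the leading constant: for fixed $p$, a bounded number of copies per generation and $d\to\infty$, the smallest pattern has $(1+o(1))\,d^{\lceil p\rceil}/\lceil p\rceil!$ points.

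## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

Evolutionary algorithms that only compare fitness values converge at best linearly [8]. Surrogate models use the values themselves and can be faster [1, 9]. Auger, Schoenauer and Teytaud [1] obtain order 3/2 in dimension $d$ by fitting a quadratic model to a translated and dilated copy of a fixed quasi-random pattern. The pattern has at least $(d+1)(d+2)/2$ points, because the model has that many coefficients. This count does not constrain other algorithms, which might reuse old points, sample adaptively or exploit more smoothness. Could a much smaller population give order 3/2? Could the same population give a much higher order?

This paper answers both questions by finding the smallest population $\lambda^*(d,p)$ for every order $p$, up to a constant factor. Put

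$$k=\lceil p\rceil,\qquad K=1+\left\lfloor\frac{\log\frac1{p-k+1}}{\log p}\right\rfloor,\qquad D_j=\binom{d+j}{j}.$$

Our first result (Theorem 2) is that $\lambda^*(d,p)$ lies within universal constant factors of

$$\Lambda(d,p)=\begin{cases}\max\{D_2/K,\ 1\}&\text{if }1<p\le2,\\ \max\{D_k/K,\ D_{k-1}\}&\text{if }p>2.\end{cases}\tag{1}$$

Thus orders 3/2 and 2 both cost $\Theta(d^2)$ evaluations per generation, whereas order 2.01 costs $\Theta(d^3)$. With $O(d^2)$ evaluations, the order is at most $2+2^{-\Omega(d)}$, even on strongly convex analytic functions.

Our second result (Theorem 3) concerns the sampling scheme of [1]. For fixed $p$ and large $d$, a single pattern must have $(1-o(1))d^k/k!$ points, whatever use is made of the past. So the pattern size $d^2/2$ of [1] is asymptotically optimal for that scheme. Alternating between two patterns gives order 3/2 with half as many points.

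In one variable, limits on the order of methods with memory go back to Brent, Winograd and Wolfe [4], and to Winograd [14] for parallel methods. We borrow from that work the idea of perturbing the function by a product that vanishes at all past points. In several variables, Woźniakowski [15] studied stationary methods with prescribed derivative information, and Brent [3] designed methods of high order per evaluation. Byrd, Schnabel and Shultz [6] proposed methods that evaluate part of the Hessian at each parallel step. Our local algorithm extends to higher derivatives the cyclic updating found in Polak's secant method [12].

More recent lower bounds address other questions. They assume an oracle for all derivatives up to some order [11], or count the evaluations needed for a given accuracy on nonsmooth convex functions [10]. We know of no published lower bound that grows with $d$ for the population of arbitrary algorithms of a given order.

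The lower bounds are the main contribution. They face two difficulties. An analytic function cannot be modified locally, and an algorithm can locate the minimizer much more precisely in some directions than in others. We show that many directions always remain uncertain, and that this uncertainty reproduces itself from one generation to the next.

Section 2 reduces lower bounds to a property of spaces of polynomials. Section 3 gives the algorithms. Section 4 derives the two main results. Section 5 contains the deferred proofs, and Section 6 concludes.

### Notations and definitions

**Notations.** The Euclidean norm is written $|x|$, and $|\alpha|$ is the length of a multi-index. Polynomials of degree at most $j$ on $\mathbb R^d$ form a space of dimension $D_j$, which we equip with the Euclidean norm of the coefficients. Forms (homogeneous polynomials) of degree $j$ form a space of dimension $N_j=\binom{d+j-1}{j}$. We will use

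$$D_{k-1}=\frac{k}{d+k}D_k=\frac kdN_k,\qquad N_{j-1}\le\frac jdN_j .$$

For a space $L$ of polynomials, $\nabla L(w)=\{\nabla Q(w):Q\in L\}$. The definition of $K$ means that

$$p^{-K}<p-k+1\le p^{1-K}.\tag{2}$$

**On algorithms.** In generation $n\ge1$, an algorithm with *population* $\lambda$ chooses at most $\lambda$ points, receives the exact values of $f$ at these points, and outputs an estimate $X_n$. It also outputs an initial estimate $X_0$. All choices are measurable functions of the values already received and of a random seed independent of $f$. A run has *order $p$* if $X_n$ tends to a global minimizer $x^*$ and

$$\liminf_{n\to\infty}\left(\log\frac1{|X_n-x^*|}\right)^{1/n}\ge p .$$

Convergence with order $p$ in the sense of [1] implies this property.

**On the objective function.** We consider the following class.

**Assumption A.1.** *The function $f:\mathbb R^d\to\mathbb R$ is continuous. Its set of global minimizers is finite and nonempty, and every minimizing sequence approaches this set. Near each global minimizer, $f$ has Lipschitz derivatives of order $k$, and its Hessian at the minimizer is positive definite.*

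We define $\lambda^*(d,p)$ as the smallest population of an algorithm that has order $p$ almost surely on every such $f$.

## 2. FROM ROBUST SPACES OF POLYNOMIALS TO SLOW CONVERGENCE

We first define the hard functions. For $\alpha\in\mathbb N^d$, let $\phi_\alpha(x)=e^{-|x|^2}x^\alpha/\alpha!$. With independent standard Gaussian variables $\xi_\alpha$, put

$$f(x)=\tfrac12|x|^2+\sum_\alpha\xi_\alpha\phi_\alpha(x).$$

Let $\|g\|_{C^3}$ be the supremum over $\mathbb R^d$ of the operator norms of the derivatives of $g$ of orders 0 to 3. Since $\sup_t|t|^me^{-t^2}=(m/2e)^{m/2}$, the sum $\sum_\alpha\|\phi_\alpha\|_{C^3}$ is finite. Hence the event

$$\Omega=\left\{\|f-\tfrac12|x|^2\|_{C^3}\le\tfrac12\right\}$$

has positive probability. Let $\mu$ be the law of $f$ given $\Omega$. Almost surely $f$ is entire. On $\Omega$ it satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $|x^*|\le\frac12$. So $\mu$-almost every $f$ satisfies A.1 for every $k$.

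The symbols $\mathbb P$ and $\mathbb E$ refer to the Gaussian law before conditioning on $\Omega$. Let $\mathcal H$ be the Hilbert space with orthonormal basis $(\phi_\alpha)$ and norm $\|\cdot\|$. We have $\|g\|_{C^3}\le C\|g\|$ on $\mathcal H$, and

$$\Big\|e^{-|x|^2}\sum_{|\alpha|\le m}c_\alpha x^\alpha\Big\|\le m!\sum_\alpha|c_\alpha|.\tag{3}$$

Now fix integers $k\ge2$ and $M\ge1$, a number $b>0$, a space $\mathcal P$ of polynomials of degree at most $k$, and a deterministic algorithm.

**Assumption A.2. Robustness.** *There are a subspace $U\subseteq\mathbb R^d$, containing all values of the gradients of all elements of $\mathcal P$, and an integer $1\le r\le\dim U$ with the following property. Let $L\subseteq\mathcal P$ have codimension less than $b$. Let $W$ be an affine subspace of dimension $r$ on which the orthogonal projection onto $U$ is injective. Then*

1. *some $Q\in L$ is not identically zero on $W$;*
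2. *$\dim\nabla L(w)\ge r$ for some $w\in W$.*

We then say that $\mathcal P$ is *$b$-robust*.

**Assumption A.3.** *In every run, for all $n\ge1$, $y\in\mathbb R^d$ and $\rho>0$, the space*

$$L_n(y,\rho)=\left\{Q\in\mathcal P:\ Q\Big(\frac{x-y}\rho\Big)=0\text{ for all }x\text{ in generations }n-M+1,\dots,n\right\}$$

*has codimension less than $b$ in $\mathcal P$. Generations of index at most 0 are empty.*

**Lemma 1.** *Assume A.2 and A.3. Let $\beta\in(k-1,k]$ satisfy*

$$\beta>k-1+\frac{k}{\beta^M-1}.\tag{4}$$

*Then for $\mu$-almost every $f$ there is a finite $B$ such that $|X_n-x^*|\ge\exp(-B\beta^n)$ for all $n$.*

PROOF. By (4), we can choose $\epsilon\in(0,1)$ such that

$$\beta-k+1-a-\epsilon>\beta\epsilon,\qquad\text{where }a=\frac{k+\epsilon}{\beta^M-1}.\tag{5}$$

For a large parameter $J$, put $\rho_n=\exp(-J\beta^n)$ and $\eta_n=\rho_n^\epsilon$. In this proof and in Section 5.1, the constants $C,c>0$ may change from line to line. They do not depend on $n$, $J$ or $f$.

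For $L\subseteq\mathcal P$ with orthonormal basis $(Q_i)$, define

$$\Psi_L(w)=\Big(\sum_iQ_i(w)^2\Big)\ S_r\Big(\sum_i\nabla Q_i(w)\nabla Q_i(w)^T\Big),$$

where $S_r$ is the sum of the principal minors of order $r$. This is a nonnegative polynomial in $w$ of degree at most $2k(r+1)$. It does not depend on the basis, and it is continuous in $L$ on each Grassmannian. By A.2, it is not identically zero on $W$ for the pairs $(L,W)$ considered there.

Let $V_n$ be the space of functions in $\mathcal H$ that vanish on the first $n$ generations. On $\Omega$ we consider two events.

- $E_n$: there are $h_1,\dots,h_r\in V_{n-1}$ and orthonormal $e_1,\dots,e_r\in U$ such that $\|h_i\|\le\eta_n$ and $|\nabla h_i(x^*)/\rho_n-e_i|\le\eta_n$.
- $G_n$: we have $|X_{n-1}-x^*|>\eta_n\rho_n$, and there is a point $y_n$ such that $w_n=(x^*-y_n)/\rho_n$ and $L_n=L_n(y_n,\rho_n)$ satisfy $|w_n|\le1$ and $\Psi_{L_n}(w_n)>\eta_n$.

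Informally, $E_n$ says that a small change of $f$, invisible before generation $n$, can move $x^*$ by about $\rho_n$ in $r$ directions. Lemma 2 below shows that $G_n$ then follows with high probability.

For large $J$, the event $E_1$ holds on $\Omega$: take $h_i(x)=\rho_1e^{|x^*|^2-|x|^2}\,e_i\cdot(x-x^*)$. We claim that, on $\Omega$, the events $G_1,\dots,G_n$ together imply $E_{n+1}$.

On $G_j$, the norm of the map $Q\mapsto Q(w_j)$ on $L_j$ is at least $c\sqrt{\eta_j}$, because both factors of $\Psi_{L_j}(w_j)$ are bounded. The $r$-th largest singular value of $Q\mapsto\nabla Q(w_j)$ has the same lower bound. For large $J$, both quantities therefore exceed $\eta_j$.

For $Q\in L_j$ of norm at most 1, put

$$Q^{[j]}(x)=\rho_j^k\,Q\Big(\frac{x-y_j}{\rho_j}\Big).$$

This polynomial has coefficients bounded by $C$, and it vanishes on generations $j-M+1,\dots,j$.

For each positive $j$ among $n-M,n-2M,\dots$, choose a unit $R_j\in L_j$ with $|R_j(w_j)|\ge\eta_j$. Define

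$$\Pi(x)=e^{-|x|^2}\prod_jR_j^{[j]}(x).$$

Then $\Pi$ vanishes on generations $1,\dots,n-M$. Since $\sum_{i\ge1}\beta^{-iM}=1/(\beta^M-1)$,

$$|\Pi(x^*)|\ge c\prod_j\rho_j^{k+\epsilon}\ge c\rho_n^a .$$

Next choose $Q_1,\dots,Q_r\in L_n$ of norm at most 1 and orthonormal $e_1,\dots,e_r\in U$ with $\nabla Q_i(w_n)=\eta_ne_i$. The functions

$$h_i=\frac{\rho_{n+1}}{\eta_n\rho_n^{k-1}\Pi(x^*)}\ \Pi\,Q_i^{[n]}$$

belong to $V_n$. Each contains at most $n$ polynomial factors, so (3) gives

$$\|h_i\|\le C^n(kn)!\,\rho_n^{\beta-k+1-a-\epsilon}.$$

By the product rule, and (3) applied to $\Pi$,

$$\left|\frac{\nabla h_i(x^*)}{\rho_{n+1}}-e_i\right|=\frac{\rho_n|Q_i(w_n)|\,|\nabla\Pi(x^*)|}{\eta_n|\Pi(x^*)|}\le C^n(kn)!\,\rho_n^{1-a-\epsilon}.$$

By (5) and $\beta\le k$, both exponents exceed $\beta\epsilon$. The factor $C^n(kn)!$ is $\exp(O(n\log 2n))$. So for large $J$, both bounds are at most $\rho_n^{\beta\epsilon}=\eta_{n+1}$ for all $n$. This proves the claim.

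Consequently, if $n$ is the first index at which $G_n$ fails, then $E_n$ holds. By Lemma 2, the probability that $\Omega$ holds and some $G_n$ fails is at most $C\sum_n\eta_n^c$. This tends to 0 as $J\to\infty$. When all $G_n$ hold, the conclusion holds with $B=2\beta J$. □

The proof used the following estimate.

**Lemma 2.** *For $J$ large enough and all $n\ge1$, we have $\mathbb P\big((\Omega\cap E_n)\setminus G_n\big)\le C\eta_n^c$.*

PROOF. See Section 5.1.

## 3. LOCAL AND GLOBAL ALGORITHMS WITH ORDER p

The local algorithm uses a surrogate of degree $k$. It recomputes the coefficients of degree less than $k$ at every step, and those of degree $k$ once every $K$ steps.

Split the multi-indices of length $k$ into groups $I_0,\dots,I_{K-1}$ of size at most $\lceil N_k/K\rceil$. Define the patterns

$$A_i=\{\alpha\in\mathbb N^d:|\alpha|<k\}\cup I_i .$$

ALGORITHM 1 (LOCAL ALGORITHM). *Given $Y_0\in\mathbb R^d$ and $\kappa\in(0,1)$, put $\sigma_t=\kappa\exp(-p^t)$ for $t\in\mathbb Z$. For $t=0,1,\dots$:*

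1. *Evaluate $f$ on $Y_t+\sigma_t^kA_{t\bmod K}$. For $t=0$, use all $K$ patterns, in $K$ generations.*
2. *For every $\alpha$ just used, let $c_\alpha$ be the forward difference quotient of step $\sigma_t^k$ for $\partial^\alpha f(Y_t)$. Keep the other $c_\alpha$.*
3. *Let $z_t$ minimize $m_t(z)=\sum_{|\alpha|\le k}c_\alpha z^\alpha/\alpha!$ over $|z|\le\sigma_t$, with ties broken lexicographically. Put $Y_{t+1}=Y_t+z_t$.*

The quotient for $\alpha$ only needs the points indexed by $\alpha'\le\alpha$, and all of them belong to the pattern.

**Lemma 3.** *Assume A.1. There is $\kappa_0\in(0,1)$ such that, if $\kappa\le\kappa_0$ and $|Y_0-x^*|\le\sigma_0$ for a global minimizer $x^*$, then $|Y_t-x^*|\le\sigma_t$ for all $t\ge0$.*

PROOF. Suppose that the bound holds up to step $t$. For $|\alpha|<k$, we have $c_\alpha-\partial^\alpha f(Y_t)=O(\sigma_t^k)$. A coefficient with $|\alpha|=k$ is at most $K-1$ steps old, so its error is $O(\sigma_{t-K+1})$. For $z^*=x^*-Y_t$, Taylor's formula gives

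$$\nabla m_t(z^*)=O(\sigma_{t-K+1}\sigma_t^{k-1}).$$

On the ball $|z|\le\sigma_t$, the Hessian of $m_t$ is $\nabla^2f(x^*)+O(\kappa)$. So $m_t$ is uniformly strongly convex there when $\kappa$ is small. The point $z^*$ is feasible, hence $\nabla m_t(z_t)\cdot(z^*-z_t)\ge0$. It follows that $|z_t-z^*|=O(|\nabla m_t(z^*)|)$. By (2),

$$|Y_{t+1}-x^*|\le C\kappa^k\exp\big(-p^t(k-1+p^{1-K})\big)\le C\kappa\,\sigma_{t+1},$$

where $C$ is independent of $t$ and $\kappa$. It suffices to require also $\kappa_0\le1/C$. □

As in [1], we couple the local search with random exploration through selection. We explore rarely, so that the population does not increase.

ALGORITHM 2 (GLOBAL ALGORITHM). *Start a run of Algorithm 1 from $(Y_0,\kappa)=(0,1/2)$. For $j=1,2,\dots$:*

1. *Independently draw a standard Gaussian point $Z_j$ and a uniform $\kappa_j\in(0,1)$. In one generation, evaluate $f$ at $Z_j$ and at the current point $Y$ of the run.*
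2. *If $f(Z_j)<f(Y)$, restart the run from $(Z_j,\kappa_j)$.*
3. *Perform $j$ steps of the run.*

*The estimate is always the current point of the run.*

**Theorem 1.** *Algorithm 2 has population $D_{k-1}+\lceil N_k/K\rceil$. Under A.1, it has order $p$ almost surely.*

PROOF. Choose $v>\min f$ such that every point with $f<v$ is within $\kappa_0/(2e)$ of a global minimizer. Call a restart *good* if $f(Z_j)<v$ and $\kappa_j\in[\kappa_0/2,\kappa_0]$. Lemma 3 applies after a good restart.

Given the past, the probability of a good restart at stage $j$ is at least $(\kappa_0/2)\Pr(f(Z_1)<v)$ times the probability of a restart. By Lévy's conditional Borel–Cantelli lemma, infinitely many restarts almost surely include infinitely many good ones.

On the other hand, almost surely $Z_j$ is at distance at least $j^{-2}$ from all global minimizers for large $j$. Hence $f(Z_j)-\min f\ge cj^{-4}$ for large $j$. At the start of stage $j$, a run issued from a good restart has made at least $j-1$ steps. It thus satisfies $f(Y)-\min f\le C\exp(-2p^{j-1})$. So a sufficiently late good restart is the last restart, and there are almost surely finitely many restarts.

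The last run has a limit $Y_\infty$, with $|Y_t-Y_\infty|\le\sum_{s\ge t}\sigma_s=O(\sigma_t)$. This run is never interrupted, and $\liminf f(Z_j)=\min f$ almost surely. Therefore $Y_\infty$ is a global minimizer. The first $n$ generations contain $n-O(\sqrt n)$ steps of this run, which gives order $p$. □

## 4. THE OPTIMAL POPULATION SIZE

We apply Lemma 1 with $M=3K$. Let us check (4). The number $z=p^K$ satisfies $z^3-1\ge kz$:

- For $k\ge3$, this follows from $z>k-1\ge2$.
- For $k=2$, (2) gives $z>1/(p-1)\ge1/(z-1)$. Hence $z^3-2z-1=(z+1)(z^2-z-1)>0$.

By (2), it follows that $p-k+1>k/(p^M-1)$. So (4) holds for some $\beta\in(k-1,p)$ depending only on $p$.

Say that an algorithm *misses order $p$* if, for $\mu$-almost every $f$, its run has order $p$ with probability zero. By Lemma 1 and Fubini's theorem, this is the case whenever A.2 and A.3 hold with $M=3K$ for each value of the seed.

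**Arbitrary sampling**

**Theorem 2.** *There is a universal constant $C$ such that, for all $d\ge1$ and $p>1$,*

$$\frac{\Lambda(d,p)}{33}\le\lambda^*(d,p)\le C\,\Lambda(d,p).$$

*Moreover, every algorithm with population less than $\Lambda(d,p)/33$ misses order $p$.*

PROOF. *Lower bound.* Let $\mathcal P$ consist of all polynomials of degree at most $k$. By Lemma 4 below, A.2 holds with $b=D_k/11$. Each sampled point imposes one linear condition, so A.3 holds if $3K\lambda<D_k/11$. Hence every algorithm with $\lambda<D_k/(33K)$ misses order $p$.

If $p>2$, apply this conclusion also to the integer order $k-1$, for which $K=1$. Every algorithm with $\lambda<D_{k-1}/33$ misses order $k-1$, and therefore order $p$.

*Upper bound.* If $p>2$ or $K\le d$, Theorem 1 gives $\lambda^*\le4\Lambda$. Suppose then that $p\le2$ and $K>d$.

Let $\tau_m\in(1,2]$ solve $\tau=1+\tau^{1-m}$. The sequence $(\tau_m)$ decreases, and $p\le\tau_K$ by (2). The equation $(m-1)\log\tau_m=-\log(\tau_m-1)$ gives $\log\tau_m\sim(\log m)/m$. So $\log\tau_m$ is within universal factors of $\log(2m)/m$ for all $m\ge1$.

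Put $m=\min(K,D_2)>d$ and $j=\lfloor\log\tau_d/\log\tau_m\rfloor\ge1$. Since $\log(2m)\le3\log(2d)$, we have $j\ge cm/d$ with a universal $c>0$.

Algorithm 2 for order $\tau_d$ uses $d$ patterns, and its population is at most $3d$. Spread each of its generations over $j$ generations. The population becomes $\lceil3d/j\rceil=O(1+d^2/m)=O(\Lambda)$, and the order becomes $\tau_d^{1/j}\ge\tau_m\ge p$. □

**Sampling with a fixed pattern**

A *copy* of a finite set $A\subset\mathbb R^d$ is a set $X+\sigma A$. The algorithm may choose $X$ and $\sigma$ in any way. The pattern $A$ may depend on the seed, but not on $f$.

**Theorem 3.** *Fix $p>1$ and $\gamma\in(0,1)$. There are $\delta>0$ and $d_0$, depending only on $p$ and $\gamma$, such that the following holds for $d\ge d_0$. Let $A$ have at most $(1-\gamma)N_k$ points. Suppose that each generation of an algorithm is contained in at most $\delta d$ copies of $A$ together with at most $\delta d^k$ arbitrary points. Then the algorithm misses order $p$.*

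PROOF. The forms of degree $k$ that vanish on $A$ make up a space of dimension at least $\gamma N_k$. By Lemma 5 below, this space contains a $b$-robust space $\mathcal P$, with $b=\gamma^2N_k/(32k^2)$.

The map $x\mapsto(x-y)/\rho$ sends a copy of $A$ to another copy $z+tA$. Suppose that all derivatives of $Q\in\mathcal P$ of order less than $k$ vanish at $z$. Then $Q(z+tx)=t^kQ(x)=0$ for every $x\in A$. So a whole copy imposes at most $D_{k-1}$ conditions on $\mathcal P$.

A generation therefore imposes at most

$$\delta dD_{k-1}+\delta d^k\le\delta(k+k!)N_k$$

conditions. Assumption A.3 holds as soon as $3K\delta(k+k!)<\gamma^2/(32k^2)$. □

Conversely, Algorithm 2 for order $k\ge p$ uses one pattern of $D_k$ points, apart from its two-point exploration steps. Both $D_k$ and $N_k$ are asymptotic to $d^k/k!$, so this is the asymptotic size of the smallest pattern.

Theorem 3 also applies to the union of several patterns. With a fixed number $m$ of patterns, one of them must have at least $(1-o(1))d^k/(k!\,m)$ points. Algorithm 2 attains this bound for $m=K$.

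The two theorems rest on the following lemmas.

**Lemma 4.** *For all $d\ge1$ and $k\ge2$, the space of all polynomials of degree at most $k$ is $(D_k/11)$-robust.*

PROOF. See Section 5.2.

**Lemma 5.** *Fix $k\ge2$ and $\gamma\in(0,1)$, and let $d$ be large enough. Every space $\mathcal Q$ of forms of degree $k$ with $\dim\mathcal Q\ge\gamma N_k$ contains a $b$-robust subspace, where $b=\gamma^2N_k/(32k^2)$.*

PROOF. See Section 5.3.

## 5. THE DETAILED PROOFS OF THE LOWER BOUNDS

### 5.1 Proof of Lemma 2

We use two known facts.

- *Gaussian conditioning* (see [13]). Given the values in the first $n-1$ generations, $f$ is Gaussian, and its covariance in $\mathcal H$ is the orthogonal projection onto $V_{n-1}$. This holds for adaptively chosen points, by conditioning on one generation at a time.
- *The Remez inequality* [5]. Let $\pi$ be a polynomial of degree at most $m$, and let $\Theta$ be a subset of positive measure of a convex body $\mathcal B\subset\mathbb R^r$. Then
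$$\sup_{\mathcal B}|\pi|\le\Big(\frac{4r\operatorname{vol}\mathcal B}{\operatorname{vol}\Theta}\Big)^m\sup_\Theta|\pi|.$$

The minimizer is not a Gaussian variable. As in the Kac–Rice method [2], we work at a fixed point $y$ and integrate over $y$.

Write $\rho=\rho_n$ and $\eta=\eta_n$. Let $F(y)$ be the event that $\Omega$ and $E_n$ hold, that $w=(x^*-y)/\rho$ satisfies $|w|\le1$, and that

$$\Psi_{L_n(y,\rho)}(w)\le\eta\quad\text{or}\quad|X_{n-1}-x^*|\le\eta\rho.\tag{6}$$

On $(\Omega\cap E_n)\setminus G_n$, the event $F(y)$ holds for every $y$ within $\rho$ of $x^*$. Therefore

$$\mathbb P\big((\Omega\cap E_n)\setminus G_n\big)\le C\rho^{-d}\int_{|y|\le1}\mathbb P(F(y))\,dy.\tag{7}$$

Fix $y$, and condition on the first $n-1$ generations. This fixes $X_{n-1}$, the points of generation $n$, and the space $L=L_n(y,\rho)$.

We may assume that $F(y)$ holds for some function consistent with these data. Fix the functions $h_i$ and vectors $e_i$ supplied by $E_n$ for that function. Let $T$ and $T_0$ be the matrices with columns $\nabla h_i(y)/\rho$ and $e_i$, respectively. Since $\|h_i\|_{C^3}\le C\eta$, we have $T=T_0+O(\eta)$.

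The operator $\sum_ih_i\otimes h_i$ on $V_{n-1}$ has norm at most $r\eta^2\le1$. So the conditional law of $f$ is that of

$$f_\theta=\tilde f+\sum_{i=1}^r\theta_ih_i,$$

where $\tilde f$ is Gaussian and $\theta$ is an independent standard Gaussian vector. Condition also on $\tilde f$. Then $\nabla f_\theta(y)/\rho=v+T\theta$ for a fixed vector $v$. Let $\Theta$ be the set of $\theta$ for which $F(y)$ holds.

*The volume of $\Theta$.* Suppose that $\Theta$ contains a point $\theta_0$, and put $H=\nabla^2f_{\theta_0}(y)$. For $\theta\in\Theta$, the Hessian bound on $\Omega$ gives $|v+T\theta|\le3/2$. Hence $|\theta-\theta_0|\le4$ and $\nabla^2f_\theta(y)=H+O(\eta)$.

Let $w(\theta)$ be the value of $w$ for $f_\theta$. Expand the equation $\nabla f_\theta(y+\rho w(\theta))=0$ at $y$. As $\rho\le\eta$, we get $v+T\theta+Hw(\theta)=O(\eta)$. Thus, on $\Theta$,

$$w(\theta)=\ell(\theta)+O(\eta),\qquad\text{where }\ \ell(\theta)=w(\theta_0)-H^{-1}T_0(\theta-\theta_0).\tag{8}$$

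The image of $\ell$ is an affine subspace of dimension $r$. Its projection onto $U$ is injective, because $u\cdot H^{-1}u>0$ for every nonzero $u\in U$. By A.2, the polynomial $\Psi_L\circ\ell$ is nonzero.

The maximum of this polynomial over $|\theta-\theta_0|\le4$ is a continuous function of $(L,w(\theta_0),H,T_0)$. These parameters range over a compact set on which the maximum is positive. So the maximum is at least $c$.

On the part of $\Theta$ where the first alternative in (6) holds, (8) gives $\Psi_L\circ\ell\le C\eta$. By the Remez inequality, this part has volume at most $C\eta^c$. The part where the second alternative holds has diameter $O(\eta)$, again by (8). Hence $\operatorname{vol}\Theta\le C\eta^c$.

*The probability of $\Theta$.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$, and put $\omega(\theta)=\exp(-|v+T\theta|^2/2)$. On $\Theta$ we have $\omega\ge e^{-9/8}$. The product $\varphi\omega$ is proportional to a Gaussian density of covariance $(I+T^TT)^{-1}$, so $\sup\varphi\omega\le C\int\varphi\omega$. Consequently

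$$\int_\Theta\varphi\le C\int_\Theta\varphi\omega\le C\eta^c\int_{\mathbb R^r}\varphi\omega .$$

Averaging over $\tilde f$, and then over the first $n-1$ generations, gives

$$\mathbb P(F(y))\le C\eta^c\ \mathbb E\exp\Big(-\frac{|\nabla f(y)|^2}{2\rho^2}\Big).$$

The functions $e^{-|x|^2}(x_i-y_i)$ have bounded norms in $\mathcal H$, and their gradients at $y$ are $e^{-|y|^2}$ times the coordinate vectors. So the covariance of the Gaussian vector $\nabla f(y)$ is at least $cI$, uniformly for $|y|\le1$. Its density is therefore bounded, and the last expectation is at most $C\rho^d$. Substituting in (7) proves the lemma. □

### 5.2 Proof of Lemma 4

Both robustness proofs start at a point of maximal rank, a device familiar from spaces of matrices of bounded rank [7].

Let $W\subseteq U$ be an affine subspace, and suppose that $\dim\nabla L(w)\le\dim U-s$ on $W$. Choose $w_0\in W$ where this dimension is maximal. The dimension is then constant near $w_0$ in $W$. So there are smooth, linearly independent vector fields $v_1,\dots,v_s$ with values in $U$ such that

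$$v_i(w)\cdot\nabla Q(w)=0\quad\text{for all }Q\in L\text{ and all }w\in W\text{ near }w_0.\tag{9}$$

For Lemma 4, take $U=\mathbb R^d$. We show that failure of either condition in A.2 forces $\operatorname{codim}L\ge D_k/11$.

*Case $d\le10k$.* Take $r=d$, so that $W=\mathbb R^d$. Condition 1 fails only if $L=0$.

If condition 2 fails, apply (9) with $s=1$. Near $w_0$, every $Q\in L$ is constant along the flow of $v_1$. Take a hyperplane through $w_0$ transverse to $v_1(w_0)$. If $Q\in L$ vanishes on this hyperplane, then it vanishes near $w_0$, and so $Q=0$. The polynomials vanishing on the hyperplane form a space of dimension $D_{k-1}$. Hence

$$\operatorname{codim}L\ge D_{k-1}=\frac{k}{d+k}D_k\ge\frac{D_k}{11}.$$

*Case $d>10k$.* Take $s=\lfloor d/(4k)+1/2\rfloor$ and $r=d-s+1$. Then $2s-1\le d/(2k)$. For $0\le t\le2s-1$ and $j\le k$,

$$\binom{d-t+j}{j}=D_j\prod_{i=1}^j\Big(1-\frac t{d+i}\Big)\ge\frac{D_j}2.\tag{10}$$

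If condition 1 fails, then $\operatorname{codim}L\ge\binom{r+k}{k}\ge D_k/2$.

If condition 2 fails, apply (9). The direction of $W$ contains a subspace $Z$ of dimension $r-s=d-2s+1$ that meets the span of the $v_i(w_0)$ trivially. Choose affine coordinates centred at $w_0$ whose basis begins with the $v_i(w_0)$, followed by a basis of $Z$. Call the corresponding coordinates $u_1,\dots,u_s$ and $z$. Consider the polynomials

$$Q=\sum_{i=1}^su_i\,q_i(z),\qquad\deg q_i\le k-1.$$

On $w_0+Z$, their differential is $\sum_iq_i(z)\,du_i$. The matrix $(du_i(v_j(w)))$ is the identity at $w_0$, so it is invertible nearby. If such a $Q$ belongs to $L$, then (9) forces all $q_i$ to vanish near $z=0$, and so $Q=0$.

These polynomials therefore form a space that meets $L$ trivially. By (10),

$$\operatorname{codim}L\ge\frac s2D_{k-1}\ge\frac{d-2k}{8(d+k)}D_k\ge\frac{D_k}{11}.\qquad\square$$

### 5.3 Proof of Lemma 5

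We discard the directions on which $\mathcal Q$ depends only weakly, much as one removes vertices of low degree from a dense graph.

For a subspace $U$, let $\mathcal Q(U)$ consist of the forms in $\mathcal Q$ that depend only on the orthogonal projection onto $U$. Put $\nu=\gamma N_k/(2d)$. Choose $U$ to maximize $\dim\mathcal Q(U)-\nu\dim U$, and let $\mathcal P=\mathcal Q(U)$.

Comparison with $\mathbb R^d$ gives $\dim\mathcal P\ge\gamma N_k/2$. Since $\dim\mathcal P\le N_{k-1}\dim U$, we also have $\dim U\ge\gamma d/(2k)$. Put

$$s=\lfloor\gamma d/(4k^2)\rfloor,\qquad r=\dim U-s+1 .$$

For large $d$, we have $1\le r\le\dim U$. By maximality,

$$\dim\mathcal P-\dim\mathcal Q(U')\ge\nu s\quad\text{for every }U'\subset U\text{ of codimension }s.\tag{11}$$

Let $L$ and $W$ be as in A.2. Replacing $W$ by its projection, we may assume that $W\subseteq U$. Its direction $W_0$ has codimension $s-1$ in $U$. The forms of degree $j$ on $U$ that vanish on $W_0$ lie in the ideal generated by $s-1$ linear forms. They thus make up a space of dimension at most $sN_{j-1}$.

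*Condition 1.* A form that vanishes on $W$ also vanishes on $W_0$. But

$$sN_{k-1}\le\frac{\gamma N_k}{4k}<\frac{\gamma N_k}2-b<\dim L .$$

So some element of $L$ does not vanish on $W$.

*Condition 2.* Suppose that it fails, and apply (9). Let $L'$ consist of the elements of $L$ whose derivatives of order less than $k$ vanish at $w_0$. Its codimension in $L$ is at most $D_{k-1}$.

For $Q\in L'$ and $z\in W_0$, we have $\nabla Q(w_0+tz)=t^{k-1}\nabla Q(z)$. Dividing (9) by $t^{k-1}$ and letting $t\to0$ gives

$$v_i(w_0)\cdot\nabla Q(z)=0 .$$

So each of the $s$ forms $v_i(w_0)\cdot\nabla Q$, of degree $k-1$, vanishes on $W_0$. At most $s^2N_{k-2}$ further linear conditions on $Q$ make all of them identically zero. The form $Q$ then belongs to $\mathcal Q(U')$, where $U'$ is the orthogonal complement of the $v_i(w_0)$ in $U$. By (11),

$$\nu s\le b+D_{k-1}+s^2N_{k-2}.$$

Divide by $N_k$. As $d\to\infty$, the left side tends to $4\gamma^2/(32k^2)$. The right side is at most $3\gamma^2/(32k^2)+k/d$. This is a contradiction for large $d$. □

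## 6. DISCUSSION AND CONCLUSIONS

For order 3/2 we have $k=K=2$, and Theorems 1 and 2 give

$$\frac{(d+1)(d+2)}{132}\le\lambda^*(d,3/2)\le d+1+\left\lceil\frac{d(d+1)}4\right\rceil .$$

The population of [1] can thus be reduced by a constant factor, and by no more. By Theorem 3, even that saving requires giving up the single pattern.

The order of [1] can be raised to 2 without enlarging the population. Beyond 2, memory and smoothness bring an exponentially small gain. If $\lambda=O(d^2)$ and order $p\in(2,3]$ is attained, Theorem 2 forces $K=\Omega(d)$, and (2) gives $p-2\le2^{1-K}$. Some gain is possible: under A.1 with $k=3$, Theorem 1 gives order $2+3^{-\lceil d/3\rceil}$ with population $2D_2$.

These results concern exact values and the limit of many generations. They say nothing about rounding errors or the time needed to find the right basin. We have not determined the leading constant for arbitrary sampling. Finding the asymptotic behaviour of $\lambda^*(d,3/2)/d^2$ is a natural next step.
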